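# The Expressive Power of Critical Pair Analysis for GP 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminating loop in the graph programming language GP 2 has a unique result if all critical pairs of its rules are strongly joinable. This test rejects some confluent rule sets. We ask which functions can be programmed at all if every loop must pass it. For graphs over a finite label alphabet, we prove that every computable *constructive* function can. Constructive means that the function respects isomorphisms and that the symmetries of the input extend to the output by a group homomorphism. This covers all computable functions on isomorphism classes, and all computable isomorphism-invariant functions that create no nodes. One initial rule and three loops of unconditional rules with constant labels suffice. With left-linear list variables and a fourth loop, all rule sets become terminating and confluent on arbitrary host graphs. Properties of simple graphs definable in Choiceless Polynomial Time with counting need only polynomially many steps. Constructiveness cannot be dropped: we give a computable isomorphism-invariant function that no sequence of constant-labelled loops passing the test computes.

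## 1 Introduction

A GP 2 loop $\mathcal R!$ applies rules from $\mathcal R$ until none is applicable, leaving open which rule is applied where [Plu12]. The standard way to show that the outcome is unique is to prove termination and to check that all critical pairs are *strongly joinable* [Plu05]. Hristakiev and Plump designed their unification algorithm [HP17a] to make this check available for GP 2. They later added symbolic critical pairs and a local confluence theorem [HP17b, HP18].

As a test for a given rule set the method is necessarily incomplete, because confluence of terminating graph transformation is undecidable [Plu05]. It is exact for coverable systems [Plu10] and for rewriting with interfaces [BGK+22]. None of these results tells a programmer whose loop has been rejected whether another program for the same task would be accepted. For term rewriting, Bergstra and Tucker showed that finite terminating and confluent systems with auxiliary symbols specify all computable data types [BT95]. For graphs, the known proofs of computational completeness [HaP01, Plu17] encode the input as a string or list, and so order its nodes arbitrarily.

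To see why this matters, consider a rule that appends an unvisited node to a list. Two unvisited nodes $u$ and $v$ give a critical pair, which leads on to the lists $u,v$ and $v,u$. These are isomorphic. But strong joinability asks for an isomorphism that fixes $u$ and $v$, since the rest of the host graph may tell them apart. It does not help if the order turns out to be irrelevant at the end of the computation: it must be forgotten within the critical pair. Even a nested iteration over two sets is a problem, as picking the current element of the outer set is a choice of this kind.

We show that the test nevertheless admits every computable constructive function. The main device is a bubble sort on a chain of unordered bags. It moves one multiset through another so that any two elements meet exactly once, and each of its choices can be forgotten locally. Section 3 builds a compiler around this device, and Section 4 programs the source language of the compiler. Section 5 obtains termination on all host graphs. Section 6 exhibits a function that is out of reach of loops with constant labels, by an argument with triples of steps in the tradition of Squier [Squ87, SOK94].

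## 2 GP Rules and Critical Pairs

Graphs are finite and directed, with labelled nodes and edges. Loops and parallel edges are allowed. We write $|G|$ for the number of nodes and edges of $G$.

A *rule* $\langle L,R,I\rangle$ consists of graphs $L,R$ and the interface $I=V_L\cap V_R$. A *match* is an injective label-preserving morphism $g\colon L\to G$ satisfying the *dangling condition*: no edge outside $g(L)$ is incident with a node of $g(V_L-I)$. The step $G\Rightarrow H$ deletes these nodes and all matched edges, relabels $g(I)$ according to $R$, and adds a fresh copy of the rest of $R$. Nodes that are not deleted retain their identity. Except in Section 5, all labels in rules are constants.

**Definition 1 (Critical pair).** A *critical pair* is a pair of steps $H_1\Leftarrow S\Rightarrow H_2$ such that $S$ is the union of the two matches. A node of $S$ is *persistent* if neither step deletes it. The pair is *strongly joinable* if there are derivations $H_i\Rightarrow^*M_i$ that delete no persistent node, and an isomorphism $M_1\to M_2$ that fixes all persistent nodes.

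Independent steps are usually excluded from the definition. They are always strongly joinable, so including them makes no difference. A finite rule set has finitely many critical pairs up to isomorphism.

**Lemma 1 (Critical Pair Lemma, cf. [Plu05]).** *Suppose all critical pairs are strongly joinable, and let $Q\subseteq V_G$. Any two steps from $G$ that keep $Q$ can be joined by derivations that keep $Q$, up to an isomorphism fixing $Q$.*

*Proof.* Let $S$ be the union of the matches. Nodes of $S$ that lie in $Q$ or are incident with an edge outside $S$ are persistent. Hence the join of the critical pair can be carried out inside $G$, and its isomorphism extends by the identity. ∎

**Definition 2 (Certified program).** A *certified program* is a sequence of commands. Each command is either a rule with empty left-hand side, applied once, or a loop $\mathcal R!$ where $\mathcal R$ is finite and has only strongly joinable critical pairs.

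Fix a finite label set $\Sigma$. Programs may use auxiliary labels outside $\Sigma$. A *graph function* $f$ maps each graph $G$ over $\Sigma$ to a graph $f(G)$ over $\Sigma$. The nodes in $V_G\cap V_{f(G)}$ are *kept*. A program *computes* $f$ if every execution on every $G$ terminates, the surviving input nodes are exactly the kept ones, and the result is isomorphic to $f(G)$ by an isomorphism fixing them. We call $f$ *computable* if some algorithm produces $f(G)$ up to such an isomorphism.

The next two notions come from object-creating database queries [AK98, VVAG97]. We regard $\mathrm{Aut}(G)$ as a group of node permutations.

**Definition 3 (Determinate and constructive functions).** A graph function $f$ is *determinate* if every isomorphism $G\to G'$ maps the kept nodes onto the kept nodes, and agrees on them with some isomorphism $f(G)\to f(G')$. It is *constructive* if, in addition, for each $G$ there is a group homomorphism $h\colon\mathrm{Aut}(G)\to\mathrm{Aut}(f(G))$ such that $h(\pi)$ agrees with $\pi$ on the kept nodes.

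Every function computed by a GP 2 program is computable and determinate. A determinate function that keeps no nodes is constructive, with $h$ trivial. So is one that creates no nodes, with $h$ given by restriction.

## 3 Certified Programs

We introduce a deterministic machine model and, in Subsection 3.2, compile it into GP 2. Subsections 3.3 and 3.4 show that the compiled programs are correct and certified.

### 3.1 Preliminaries

A *bag machine* has finitely many states and registers. A register holds a finite multiset of tuples of nodes, all of a fixed arity. Each state $q$ other than the halting state has a successor $q'$ and one of the following instructions, in which $A,B,C$ are distinct registers.

- **map**$(A)$ empties $A$. For each occurrence of a tuple $a$ in $A$, it creates some fresh nodes and adds tuples, formed from these and the components of $a$, to other registers. What is created and added depends only on $q$ and on which components of $a$ are equal.
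- **product**$(A,B,C)$ adds to $C$ the concatenation $ab$ for each occurrence of $a$ in $A$ and each occurrence of $b$ in $B$. It requires $A$ and $B$ to be non-empty.
- **subtract**$(A,B)$ removes the multiset $A$ from $B$ and empties $A$. It requires $A\subseteq B$.
- **identify**$(A,B)$ takes the equivalence generated by the pairs in $A$, and empties $A$. Each class of $m\ge2$ nodes is replaced in all registers by one fresh node $w$, and $m-1$ copies of $w$ are added to $B$.
- **test**$(A)$ continues with $q'$ if $A$ is empty and with a second successor $q''$ otherwise.

We only consider runs that meet these requirements. For each $l\in\Sigma$ there are registers $N_l$ and $E_l$. Initially they hold the $l$-labelled nodes of the input and the source-target pairs of its $l$-labelled edges. One further register holds the empty tuple, and the rest are empty. On halting, the registers $N_l,E_l$ must describe the output graph in the same way, and all others must be empty.

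The *cost* of a run is the sum, over the executed instructions, of one plus the numbers of tuples stored before and after.

### 3.2 The Construction

**Encoding.** The current state is a node labelled with that state, and each register is a node labelled with its name. Nodes occurring in tuples are labelled `data`. We also use *left bags* $X,X',\dots$ and *right bags* $Y,Y',\dots$, which are nodes labelled `left` and `right`, and nodes labelled `dead`. All these, together with the $\Sigma$-labelled nodes, are the *ordinary* nodes.

An *atom* with arguments $x_1,\dots,x_k$ is a node with edges numbered $1,\dots,k$ to these arguments. Its label gives its kind and arity. There are three kinds.

- A *membership* $a\in U$ has as arguments $U$ and the components of the tuple $a$.
- A *link* $UV$ has as arguments the state node, $U$ and $V$. A word such as $XYX'Y'$ stands for the links between consecutive letters.
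- A *pointer* $x\hookrightarrow y$ has arguments $x$ and $y$. It records that $y$ has replaced $x$.

Apart from the failure rules below, **a rule deletes every atom node that it matches**, and creates a new copy if the atom is to stay. By the dangling condition, a matched atom has no extra edges.

**Main rules.** The main rules are shown in Figures 1 and 2, with the following conventions.

- Each rule matches the state node and the registers it mentions. "Goto" relabels the state node.
- An ordinary node is deleted if and only if it is written in brackets. It then has no edges besides those matched, so deletion acts as an emptiness test.
- Bags and data nodes occurring only on the right are fresh.
- Creating $x\hookrightarrow y$ also relabels $x$ as `dead`. We say that $x$ is *killed*.
- Each line stands for one rule for each pattern of equalities among its data nodes. Differently named bags are distinct.

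| Rule | Used for | Left | Right |
|---|---|---|---|
| Map | map | $a\in A$ | the prescribed nodes and memberships |
| Sub | subtract | $a\in A,\ a\in B$ | nothing |
| Id1 | identify | $(u,u)\in A$ | nothing |
| Id2 | identify | $(u,v)\in A$ with $u\ne v$ | $u\hookrightarrow w,\ v\hookrightarrow w,\ w\in B$ |
| Test | test | $a\in A$ | $a\in A$, goto $q''$ |
| Draw | output of $A=E_l$ | $(u,v)\in A$ | an $l$-edge from $u$ to $v$ |
| Paint | output of $A=N_l$ | $u\in A$ | $u$ relabelled $l$ |
| End | all of these | $[A]$ | a new register node $A$, goto $q'$ |

*Figure 1: Main rules for a state $q$ without a product*

The machine's halting state is replaced by a sequence of output states, first one for each $E_l$ and then one for each $N_l$. They lead to a state without rules.

A product state $q$ has the single rule Start. It relabels the registers $A$ and $B$ as bags $X$ and $Y$, creates new register nodes $A$ and $B$ and the link $XY$, and goes to an extra state $\bar q$. Figure 2 gives the rules for $\bar q$.

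| Rule | Left | Right |
|---|---|---|
| Swap | $XY,\ a\in X,\ b\in Y$ | $XY'X'Y,\ a\in X',\ b\in Y',\ ab\in C$ |
| JoinL | $X[Y]X'Y',\ a\in X$ | $XY',\ a\in X,\ X'\hookrightarrow X$ |
| JoinR | $XY[X']Y',\ b\in Y'$ | $XY',\ b\in Y',\ Y\hookrightarrow Y'$ |
| RingL | $X[Y]X,\ a\in X$ | $a\in X,\ X\hookrightarrow X'$ |
| RingR | $Y[X]Y,\ b\in Y$ | $b\in Y,\ Y\hookrightarrow Y'$ |
| Finish | $[\bar q],\ [X]YX'[Y']$ | a new state node $q'$, $X'\hookrightarrow A,\ Y\hookrightarrow B$ |

*Figure 2: Main rules for a product*

The Ring rules never apply in a real computation. They serve to join one kind of critical pair.

**Pointer rules.** These rules match a pointer $x\hookrightarrow y$ where $x$ is dead and $y$ is not.

- Forward also matches a membership with $x$ among its arguments, or a pointer $x'\hookrightarrow x$ from another dead node. It redirects one edge of that atom from $x$ to $y$.
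- Collect deletes $x$ and its pointer.

We include these rules for all ordinary labels of the arguments, and all equalities among them, that are compatible with this description.

**Failure rules.** A critical pair need not look like part of a real computation. Say that a link $UV$ *claims* the right side of $U$ and the left side of $V$, and that a pointer $x\hookrightarrow y$ claims both sides of $x$. Formally, a claim is made by the corresponding numbered edge. A *fault* is one of the following:

- two state nodes;
- two register nodes with the same name;
- two edges claiming the same side of the same node.

There are finitely many fault patterns. With a new label $\bot$, the failure rules

1. relabel the nodes of a fault with $\bot$;
2. in the presence of a $\bot$-node, relabel any differently labelled node with $\bot$;
3. delete an edge whose ends are labelled $\bot$;
4. in the presence of a $\bot$-node, delete another $\bot$-node.

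Collapsing unwanted graphs to a single result is a device also found in Plump's undecidability proof [Plu05].

**The program.** The program of a machine is

$$\mathtt{Init};\ \mathtt{Load}!;\ \mathtt{Run}!;\ \mathtt{Clean}!$$

`Init` creates the initial state node, the registers and the membership of the empty tuple. `Load` contains the failure rules and, for each $l\in\Sigma$, rules that

- relabel an $l$-node $u$ as `data` and add $u\in N_l$;
- replace an $l$-edge from a data node $u$ to a data node $v$, possibly equal, by $(u,v)\in E_l$.

`Run` consists of the main, pointer and failure rules. `Clean` deletes isolated nodes with auxiliary labels.

### 3.3 Termination and Soundness

Call a graph *tidy* if

- its atom nodes have exactly their numbered edges, which lead to ordinary nodes;
- each dead node has exactly one outgoing pointer, no other node has one, and the pointers form no cycle;
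- dead nodes are incident only with memberships and pointers.

The *resolution* $G{\downarrow}$ of a tidy graph is obtained by replacing each dead argument of a membership by the end of its pointer path, and removing all pointers and dead nodes.

**Lemma 2.**

1. *In any graph, a pointer step reduces the number of edges entering dead nodes.*
2. *In a tidy graph, pointer steps preserve tidiness and the resolution. One of them is possible whenever there is a dead node.*
3. *If $G\Rightarrow H$ is a main step between tidy graphs, then the same step is possible in $G{\downarrow}$, and its result has resolution $H{\downarrow}$.*

*Proof.* Part 1 and the first half of part 2 are immediate. If there is a dead node, take one whose pointer leads to a node that is not dead. Forward applies if it has another incident edge, and Collect applies otherwise.

For part 3, a main rule matches no dead node and no pointer. A node that it deletes is therefore not the target of a pointer, and gains no edges in $G{\downarrow}$. So the match is valid in $G{\downarrow}$, and performing the step commutes with redirecting edges along the old pointers. ∎

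Thus, as long as graphs are tidy, we may follow a derivation by looking only at main steps and resolutions.

**Lemma 3 (Sorting Lemma).** *Let $G$ be tidy and in state $\bar q$, with register $C$ and a single link $XY$. Suppose that in $G{\downarrow}$ the bags $X$ and $Y$ hold $m\ge1$ and $n\ge1$ tuples of data nodes, of the arities of $A$ and $B$, and have no other edges besides those of the link.*

*Then every derivation with Swap, Join and pointer rules is finite. A maximal one has $mn$ Swap steps and $mn-1$ Join steps. Its result arises from $G{\downarrow}$ by replacing $XY$ with $XY'X'Y$, moving the contents of $X$ and $Y$ to the fresh bags $X'$ and $Y'$, and adding all $mn$ concatenations to $C$. Along the way no Ring rule applies, and Finish applies only when the resolution has this final form.*

*Proof.* The links always form a chain $X_1Y_1\dots X_kY_k$ of distinct bags with $X_1=X$ and $Y_k=Y$. Killed bags lose both their links, so the graphs stay tidy. Call $X_iY_i$ a *block*. In the resolution, each block has a non-empty bag: Swap puts a tuple into each of its two new blocks, and a Join retains the tuple it matched.

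Consider the $mn$ pairs of an occurrence $a$ from $X$ and an occurrence $b$ from $Y$. Initially $a$ lies to the left of $b$. Swap reverses this for the pair it matches, outputs that pair, and changes the order of no other pair. A Join changes no order, since the bag it removes is empty. Hence there are at most $mn$ Swaps. Each Swap adds a block and each Join removes one, so the derivation is finite by Lemma 2.

At the end there are no dead nodes, and each block has exactly one non-empty bag, as Swap does not apply. A block with a non-empty left bag is the last one, as JoinL does not apply. Likewise a block with a non-empty right bag is the first one. Since $m,n\ge1$, there are exactly two blocks, with every $b$ in $Y_1$ and every $a$ in $X_2$. So all pairs have been swapped, and there were $mn-1$ Joins. Finish needs a chain of just this form, and Ring needs a cycle. ∎

**Theorem 1 (Termination and soundness).** *If a bag machine turns $G$ into $H$ at cost $t$, then every execution of its program on $G$ takes $O((|G|+t+1)^2)$ steps and yields $H$, up to the names of fresh items.*

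*Proof.* `Load!` takes $|G|$ steps and produces the initial configuration. During `Run!` the graphs are tidy and have no faults. Indeed, links occur only in the chain of Lemma 3, killed bags lose their links, and all Id2 steps precede all Draw steps. So no failure rule applies.

On resolutions, the rules of Figure 1 other than Test process one tuple of $A$ per step, and End applies exactly when $A$ is empty. For identify, a class of $m$ nodes undergoes $m-1$ Id2 steps, which leave $m-1$ copies of its final node in $B$. Test applies exactly when $A$ is non-empty. Products are correct by Lemma 3, and Finish returns the tuples to $A$ and $B$.

By Lemma 2, every maximal derivation therefore follows the run of the machine and then draws and paints $H$. The remaining auxiliary nodes are isolated and are removed by `Clean!`.

There are $O(|G|+t+1)$ main steps, so all graphs have size $O(|G|+t+1)$. By Lemma 2 this also bounds the number of consecutive pointer steps. ∎

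### 3.4 Strong Joinability

A graph is *doomed* if it contains a fault or a $\bot$-node.

**Lemma 4.** *Steps of* `Load` *and* `Run` *take doomed graphs to doomed graphs. Given a doomed graph over the program's labels and a set $Q$ of its nodes, the failure rules reduce it, keeping $Q$, to the edgeless $\bot$-labelled graph on $Q$. If $Q$ is empty, they reduce it to one $\bot$-node.*

*Proof.* Every failure rule leaves a $\bot$-node, and no other rule matches one. The other rules preserve the number of state nodes and the number of register nodes of each name. By inspection, they never decrease the number of claims on a side of a surviving node. In particular, a killed bag exchanges its two links for a pointer. A deleted node has all its edges in the match, so no side of it was claimed twice. Hence faults persist.

For the second claim, apply the four kinds of failure rules in order. ∎

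**Theorem 2 (Strong joinability).** *All critical pairs of* `Load`*,* `Run` *and* `Clean` *are strongly joinable. For a pair of* `Run` *whose source is not doomed, the two sides of the join can be chosen to contain equally many main steps, at most seven, counting the steps of the pair.*

*Proof.* Two steps of `Clean` are equal or independent. So let $H_1\Leftarrow S\Rightarrow H_2$ be a critical pair of `Load` or `Run`. If $S$ is doomed, apply Lemma 4 to $H_1$ and $H_2$, with $Q$ the persistent nodes.

Otherwise neither step is a failure step, no atom node of $S$ is persistent, and state and register nodes are unique. We say that the steps *commute* if each can be repeated after the other, using the new copies of shared atoms, with the same outcome. We say that they *agree* if $H_1$ and $H_2$ are isomorphic with the persistent nodes fixed.

**Case 1: two loading steps.** They agree if they load the same item, and commute otherwise.

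**Case 2: two pointer steps.** The pointer used by one step has a target that is not dead, so the other step does not redirect it. Two Forward steps that redirect the same edge use the same pointer, as there is no fault, and so agree. Other Forward steps commute. A pointer deleted by Collect cannot be used by Forward, by the dangling condition, so these steps commute too. Two Collect steps agree or commute.

**Case 3: a pointer step using $x\hookrightarrow y$, and a main step.** The steps share no atom, since each atom of the first has a dead argument. Hence the main step deletes no argument of these atoms, and it remains applicable after the pointer step. If it does not kill $y$, the steps commute.

Suppose it creates $y\hookrightarrow w$. If the pointer step is Forward, then on both sides we forward the pointer of $x$, and the edge in question, to $w$. If it is Collect, then after the main step we forward the pointer of $x$ to $w$ and collect $x$. In both cases the outcomes coincide.

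In the remaining cases both steps are main steps, and hence belong to the same state.

**Case 4: the state is not of the form $\bar q$.** Two Start steps agree, as do two End steps or two Test steps. End forms no pair with another rule of its state, by the dangling condition. Two Map, Sub or Draw steps agree if they share an atom and commute otherwise. Two Paint steps agree if they paint the same node and commute otherwise.

Two Id steps agree if they use the same atom, and commute if they involve disjoint data nodes. Otherwise let $U$ be the set of data nodes involved. On either side, forward the remaining membership of $A$ and process it. Then forward exhaustively and collect any fresh dead node. If $|U|=1$, both memberships simply disappear. If $|U|>1$, all nodes of $U$ end up dead and pointing to one fresh node, which occurs $|U|-1$ times in $B$.

**Case 5: the state is $\bar q$.** As there is no fault, the links of $S$ form disjoint paths and cycles. Every rule of Figure 2 matches whole blocks $XY$, and distinct blocks are disjoint. Steps other than Finish that share no block commute.

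*Case 5.1: one step is Finish.* It deletes the state node, so its three links are the only links in $S$. Its two outer bags are empty. Hence no Swap, Join or Ring step is possible, and the other step is the same Finish.

*Case 5.2: one step is Ring, and the steps share a block.* This block forms a cycle by itself and has exactly one empty bag. So the other step is the same Ring rule, and the steps agree.

Now only Swap and Join remain. The *focus* of such a step is the block in which it matches a membership. A Join also matches a *neighbour* block, the next one for JoinL and the previous one for JoinR.

*Case 5.3: the steps have the same focus.* Swap needs both bags of the focus to be non-empty, JoinL needs just the right bag to be empty, and JoinR just the left bag. So the steps are of the same kind. Two Joins match the same links and agree.

For two Swaps, Lemma 3 applies to $S$ with $m,n\le2$. Extend both steps to maximal derivations as in that lemma. They keep all ordinary nodes of $S$ and have the same outcome. Each has $2mn-1\le7$ main steps.

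*Case 5.4: the foci differ, and a block is shared.* Either the steps share their neighbour, or the neighbour of one is the focus of the other. In the former case one is JoinL and the other JoinR. Up to left-right symmetry and exchanging the steps, we may assume that the first step is JoinL with focus $X_1Y_1$ and that its neighbour $X_2Y_2$ is the shared block. Figure 3 lists all possibilities. Brackets mark the bags that are not persistent.

| | Second step | Links of $S$ | Links and pointers of the common reduct |
|---|---|---|---|
| (a) | JoinR at $X_3Y_3$ | $X_1[Y_1]X_2Y_2[X_3]Y_3$ | $X_1Y_3,\ X_2\hookrightarrow X_1,\ Y_2\hookrightarrow Y_3$ |
| (b) | Swap at $X_2Y_2$ | $X_1[Y_1]X_2Y_2$ | $X_1Y'X'Y_2,\ X_2\hookrightarrow X_1$ |
| (c) | JoinR at $X_2Y_2$ | $X_1[Y_1][X_2]Y_2$ | $X_1Y_2$ |
| (d) | JoinL at $X_2Y_2$ | $X_1[Y_1]X_2[Y_2]X_3Y_3$ | $X_1Y_3,\ X_2\hookrightarrow X_1,\ X_3\hookrightarrow X_1$ |
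| (e) | JoinL at $X_2Y_2$ | $X_1[Y_1]X_2[Y_2]X_1$ | $X_1\hookrightarrow X',\ X_2\hookrightarrow X'$ |

*Figure 3: Conflicts between different foci*

The joins are as follows.

- In (a) and (d), each side performs the missing Join and forwards exhaustively.
- In (b), let the Swap use $a\in X_2$ and $b\in Y_2$. After the Join, forward $a$ to $X_1$ and swap it with $b$. After the Swap, apply JoinL to $X_1Y_1X_2Y'$.
- In (c), each side collects the bag it has killed. This bag is not persistent, and by the dangling condition of the other step it has no further edges.
- In (e), each side is left with a cycle of two bags. It applies RingL and forwards exhaustively, so both memberships end up in the fresh bag $X'$.

In all cases other than the two Swaps of Case 5.3, both sides contain the same number of main steps, at most two. ∎

### 3.5 Completeness

It remains to see what bag machines can do. We write CPT for Choiceless Polynomial Time with counting [BGS99]. A graph is *simple* if it has no parallel edges with equal labels, so that it is a relational structure.

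**Lemma 5 (Machine Lemma).**

1. *Every computable constructive graph function is computed by a bag machine.*
2. *Every CPT-definable property of simple graphs is decided by a bag machine at polynomial cost.*

Here a decision is output as a single node or as the empty graph. The proof is in Section 4. Together with Theorems 1 and 2, the lemma gives the main results.

**Theorem 3 (Completeness).** *Every computable constructive graph function over a finite label set is computed by a certified program with one initial rule and three loops. All its rules are unconditional and have constant labels.*

In particular, a function that keeps no nodes, or creates no nodes, is computed by some GP 2 program if and only if it is computed by a certified one.

**Theorem 4 (Polynomial time).** *Every CPT-definable property of simple graphs is decided by a certified program whose executions on these graphs all have polynomial length.*

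Since CPT contains fixed-point logic with counting, this includes every polynomial-time property on a class of graphs with an excluded minor [Gro12].

## 4 Proving Completeness: Programming Bag Machines

**First-order queries.** With map, a machine can copy, clear, add, select from and project registers. Projection retains multiplicities. Using test as a guard, it can form arbitrary products.

The machine maintains a register $D$ that contains each node in use exactly once. New nodes are entered when they are created. After identify$(A,B)$ on nodes of $D$, with $B$ initially empty, subtract$(B,D)$ removes the surplus copies.

Let $F$ be a multiset of $k$-tuples over $D$. To find its underlying set and the complement, proceed as follows.

1. Map each $a\in D^k$ to $(a,u_a,v_a)$, where $u_a,v_a$ are fresh scratch nodes not entered in $D$.
2. By product, selection and projection, collect the pairs $(u_a,v_a)$ for which $a$ occurs in $F$. Identify them.
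3. Now $u_a=v_a$ if and only if $a$ occurs in $F$. One more map splits $D^k$ accordingly.

This provides duplicate elimination and negation. Hence every fixed first-order query can be evaluated at polynomial cost.

The Härtig quantifier asks whether the numbers $m_1(a)=|\{x:\varphi(a,x)\}|$ and $m_2(a)=|\{x:\psi(a,x)\}|$ are equal. Projection gives multisets in which $a$ has these multiplicities. Products, selections and projections then give the multiplicities $m_1^2+m_2^2$ and $2m_1m_2$. Subtracting leaves $(m_1-m_2)^2$, and the tuples that are now absent form the answer.

**Proof of Lemma 5(2).** We use the following theorem of Grädel, Kaiser, Pakusa and Schalthöfer [GKPS15]. Every CPT-definable property is decided by applying an initial interpretation to the input, iterating a second interpretation until a halting sentence holds, and evaluating an output sentence. All formulas are first-order with the Härtig quantifier. The number of rounds and the sizes of the structures are polynomially bounded.

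The universe produced by an interpretation is a definable set of $k$-tuples modulo a definable congruence, and its relations are definable too. A machine creates a node for each of these tuples, identifies the nodes of congruent tuples, and evaluates the relations as above. Each round has polynomial cost. ∎

**Proof of Lemma 5(1).** We compute on all orderings of the input in parallel, a technique from database theory [AV91, VVAG97].

Numbers are represented by a chain of fresh nodes with its order relation, extended on demand. Suppose the registers hold, for each index $\omega$ in some set, finitely many relations on numbers, with $\omega$ as an extra component. Then a machine can apply any total computable function to these relations, for all $\omega$ at once. A loop through the tuples of numbers writes the relations on one Turing tape per index. One step of all the Turing machines is a first-order update of the tape and head relations. When all have halted, a second loop reads off the results.

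Let $f$ be computable and constructive, and let $G$ be the input. Give each edge a fresh tag node, and let $U$ be the set of input nodes and tags. We create one index $\omega$ for each enumeration of $U$, with a relation recording the element at each position. To do so, start with one node for the empty sequence. In each round, create a node for each current sequence and each element of $U$ not yet in it.

Each $\omega$ turns $G$ into relations on numbers. From these, compute

- the lexicographically least graph $G_0\cong G$ on an initial segment of the numbers;
- the graph $H_0=f(G_0)$;
- the first homomorphism $h$ for $G_0$ as in Definition 3, by exhaustive search;
- an isomorphism from $G_0$ to the numbered copy of $G$, and hence an isomorphism $\lambda_\omega\colon G_0\to G$.

Only the last item depends on $\omega$. For nodes $x,x'$ of $H_0$, define

$$(\omega,x)\sim(\omega',x')\iff x'=h(\lambda_{\omega'}^{-1}\lambda_\omega)(x).$$

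The machine computes this relation using the pairs $(\omega,\omega')$ as indices. As $h$ is a homomorphism, $\sim$ is an equivalence, and each class has exactly one member for each $\omega$.

If $x$ is kept, let $\nu(\omega,x)=\lambda_\omega(x)$. This depends only on the class, since $h(\pi)$ agrees with $\pi$ on kept nodes. For the other pairs, create fresh nodes, identify them according to $\sim$, and let $\nu(\omega,x)$ be the resulting node. All maps $\nu(\omega,\cdot)$ are then bijections onto the same set. They transport $H_0$ to the same graph $H$, because they differ by automorphisms of $H_0$.

The node labels of $H$ are given by a first-order query. So is the set of pairs joined by at least $j$ edges labelled $l$. The machine fills $N_l$ and $E_l$ afresh, adding these sets to $E_l$ for $j=1,2,\dots$, and clears all other registers.

Finally, $\nu(\omega,\cdot)\colon H_0\to H$ agrees with $\lambda_\omega$ on the kept nodes. By determinacy, so does some isomorphism $H_0\to f(G)$. Hence $H$ contains the right input nodes and is isomorphic to $f(G)$ with these fixed. ∎

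## 5 Termination on All Host Graphs

The programs of Theorem 3 terminate on every input. The set `Run`, however, can loop on graphs that never arise, such as a long cycle of bags. GP 2's lists remove this defect.

We now allow rule schemata as in [HP17a]. Their left-hand labels contain at most one list variable each, and they are *left-linear*: no list variable occurs twice on the left. A schema stands for its instances, and its critical pairs are those of the instances.

**Theorem 5 (Termination and confluence).** *Every computable constructive graph function over a finite label set is computed by a program*

$$\mathtt{Init};\ \mathtt{Load}!;\ \mathtt{Clock}!;\ \mathtt{Run}!;\ \mathtt{Clean}!$$

*of finitely many unconditional left-linear rule schemata without arithmetic. Each of the four rule sets has only strongly joinable critical pairs, and is terminating and confluent on all host graphs.*

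*Proof.* Start with the program of Theorem 3. By exhaustive search one can compute a number $T(n)$ that exceeds the number of main steps in every execution on an input of size $n$. We supply this much fuel. Below, `x` is a list variable, `a` is an atom variable, and quoted strings are new.

*Counting.* `Init` also creates a node `"count"`. Each loading rule relabels `"count":x` to `"count":x:1`. Two count nodes form a fault. Case 1 of Theorem 2 is unaffected.

*The clock.* Take a deterministic counter machine computing $T$. Represent a configuration by a node labelled with the state, with one tagged loop for each counter. The value of a counter is the length of the list after the tag. Three more loops hold an input, a budget and a timer. The rules of `Clock`

- turn an isolated count node into an initial configuration with that input;
- in a non-halting state with a non-empty timer, perform one instruction and shorten the timer;
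- in a non-halting state with an empty timer, increase the budget, copy it to the timer and restart on the stored input;
- replace a halting configuration by a node `"tank":x`, where `x` is the output list.

Each left-hand side is a single node with loops, and that node is deleted. So two matches are disjoint or have the same image, and in the latter case the steps coincide. From any configuration, the machine halts or restarts when the timer runs out. After that it performs genuine runs with growing budgets, so it halts. (That total functions have machines halting from every configuration goes back to Davis [Dav56].)

*Using fuel.* Each main rule of `Run` also relabels `"tank":x:a` to `"tank":x`. Two tanks form a fault, and so does an empty tank. The failure rules and `Clean` are extended to count and tank nodes. Lemma 4 remains valid. On real inputs the tank never runs empty, so the program still computes the function.

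*Joinability.* Consider a critical pair of `Run` that is not doomed and involves a main step. It has one tank, with $k\ge1$ entries. The join of Theorem 2 has the same number $N\le7$ of main steps on both sides. If $k\ge N$, it goes through and leaves equal tanks. If $k<N$, both sides reach an empty tank, and Lemma 4 joins them. The other pairs are joined as before.

*Termination.* Consider the following quantities in lexicographic order:

1. the total length of the tank labels;
2. the number of edges entering dead nodes;
3. the size of the graph plus the number of nodes not labelled $\bot$.

Main, pointer and failure steps decrease the first, second and third respectively, without increasing an earlier one. For `Load`, replace the first two by the number of $\Sigma$-labelled items. `Clean` reduces the size. Confluence follows by Lemma 1 and Newman's Lemma. ∎

The joins above are still finitely many when written symbolically. One has to distinguish whether the tank holds $1,\dots,6$ or at least $7$ entries.

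## 6 A Function without a Certified Program

We return to constant labels and show that "constructive" cannot be weakened to "determinate" in Theorem 3.

Let $\Sigma$ have one label. If $G$ is a directed cycle of prime length $p$, number its nodes consecutively by $\mathbb Z/p$. Let $\mathit{cover}(G)$ consist of $G$, a new directed cycle with nodes $c_i$ for $i\in\mathbb Z/p^2$, and an edge from each $c_i$ to the node $i \bmod p$. For other graphs let $\mathit{cover}(G)=G$.

This function is computable and determinate. A GP 2 program can compute it by first giving one arbitrary node, if there is one, a special label. The remaining task is constructive, because a marked cycle has no symmetry.

**Theorem 6 (Limit of the method).** *No certified program with constant labels computes* cover.

*Proof.* Suppose one does. For each loop, fix a strong join for each isomorphism type of ordered critical pair. An isomorphism between critical pairs is unique, since the matches cover the graph. So any two steps $e_1,e_2$ from a graph have a *chosen join* $(d_1,d_2,\iota)$, unique up to the names of fresh items. Here $d_i$ is a derivation following $e_i$, and $\iota$ is an isomorphism from the result of $d_1$ to that of $d_2$.

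For each loop there are, up to isomorphism, finitely many pairs $(Z,Q)$ where $Z$ is a union of three matches and $Q\subseteq V_Z$. Consider those for which all derivations keeping $Q$ terminate. By König's Lemma, the graphs in these derivations have bounded size. Choose a prime $p$ above all these bounds, and run the program on the cycle $G$ with node set $P=\mathbb Z/p$. Every execution terminates and keeps $P$.

An isomorphism $\varphi$ between graphs containing $P$ is *admissible* if it rotates $P$, say by $\mathrm{rot}(\varphi)\in\mathbb Z/p$. A *lift* on a class of such graphs is a map $v$ from its admissible isomorphisms to $\mathbb Z/p^2$ such that

$$v(\psi\varphi)=v(\psi)+v(\varphi)\qquad\text{and}\qquad v(\varphi)\equiv\mathrm{rot}(\varphi)\pmod p .$$

The final results have a lift. Identify each with $\mathit{cover}(G)$ by an isomorphism fixing $P$, and let $v$ be the rotation of the long cycle. The input has no lift: its rotation $\varphi$ by one has order $p$, so $p\,v(\varphi)=0$, contradicting $v(\varphi)\equiv1\pmod p$.

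It therefore suffices to pass lifts backwards through each command. For a rule with empty left-hand side, use the value of the induced isomorphism of results.

For a loop, consider all graphs reachable during it, closed under admissible isomorphisms. Suppose their normal forms have a lift $v$. Let $K=p\mathbb Z/p^2\mathbb Z$. We extend $v$ to all admissible isomorphisms and give each step a value in $K$, adding values along derivations, so that:

1. $v$ is a lift.
2. If $\varphi$ carries a step $e$ to a step $e'$ and induces $\bar\varphi$ on their results, then $v(e)+v(\bar\varphi)=v(\varphi)+v(e')$.
3. For steps $e_1,e_2$ from the same graph, $v(e_2)-v(e_1)=c(e_1,e_2)$, where $c(e_1,e_2)=v(d_1)+v(\iota)-v(d_2)$ is computed from the chosen join.

We use induction on the *height* of a graph, the length of its longest derivation. Let $J$ have positive height, and assume (1)–(3) below that height. Then $c$ is already defined for steps from $J$. It takes values in $K$, since $\iota$ fixes $P$.

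**Claim.** For steps $e_1,e_2,e_3$ from $J$ we have $c(e_1,e_2)+c(e_2,e_3)=c(e_1,e_3)$.

Let $Z$ be the union of the three matches, $Q$ the set of its nodes that none of the steps deletes, and $Z_i$ the result of $e_i$ on $Z$. The set $Q$ contains $P\cap V_Z$ and all nodes of $Z$ incident with edges outside $Z$. Hence derivations from $Z$ that keep $Q$ can be performed inside $J$. They therefore terminate, and their graphs have size below $p$. In the rest of this argument, derivations keep $Q$, isomorphisms fix $Q$, and their values are taken in the context of $J$.

Let $W$ be derived from $Z$ in at least one step. An automorphism of $W$ permutes fewer than $p$ items, so its order is prime to $p$. Its value lies in $K$, which has order $p$, and is therefore zero. Consequently any two isomorphisms $W\to W'$ have the same value.

By Lemma 1 and Newman's Lemma, $Z$ has a normal form $N$, unique up to isomorphism. Put $u(W)=v(d)+v(\theta)$, where $d$ leads from $W$ to a normal form and $\theta$ is an isomorphism from there to $N$. We show by induction on $W$ that $u(W)$ is independent of these choices. Wherever this is known, (1) and (2) give $u(W)=v(\psi)+u(W')$ for each isomorphism $\psi\colon W\to W'$.

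For normal forms, independence was shown above. Otherwise consider two derivations with first steps $s_i\colon W\Rightarrow W_i$. By induction their values are $v(s_i)+u(W_i)$. The chosen join of $s_1,s_2$ takes place in $W$ and keeps $Q$. Evaluating $u$ along it gives

$$u(W_1)-u(W_2)=c(s_1,s_2).$$

In context, $W$ has smaller height than $J$. So (3) applies, and the two values are equal.

Evaluating $u$ along the chosen join of $e_i,e_j$ now gives $c(e_i,e_j)=u(Z_i)-u(Z_j)$, which proves the claim.

For every $J$ of the current height, pick a step $e_0$ from $J$ and set $v(e)=c(e_0,e)$. By the claim, (3) holds.

For an admissible $\varphi\colon J\to J'$, define $v(\varphi)$ by the equation in (2), using any step $e$ from $J$. To see that the choice does not matter, note that $\varphi$ carries the chosen join of $e_1,e_2$ to that of $e_1',e_2'$. Applying (1) and (2) along these joins yields

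$$c(e_1',e_2')-c(e_1,e_2)=v(\bar\varphi_2)-v(\bar\varphi_1).$$

With (3), this says that $v(e_i)+v(\bar\varphi_i)-v(e_i')$ is the same for $i=1,2$. Finally, $v$ is additive because $\varphi\mapsto\bar\varphi$ respects composition, and $v(\varphi)\equiv v(\bar\varphi)\equiv\mathrm{rot}(\varphi)\pmod p$. This completes the induction.

Hence the input has a lift, a contradiction. ∎

## 7 Conclusion

Over finite label alphabets, critical pair analysis can certify a GP 2 program for every computable constructive function. For functions on isomorphism classes, and for functions that create no nodes, insisting on strongly joinable critical pairs thus costs no expressive power. Left-linear rule schemata of the kind handled by Hristakiev and Plump's unification algorithm give termination on all host graphs as well. On the other hand, some programs with a unique result have no certified equivalent with constant labels.

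Several questions remain open. Theorems 3 and 6 do not determine exactly which non-constructive functions have certified programs, and Theorem 6 does not cover rule schemata with variables or conditions. We do not know whether the lists in Theorem 5 can be avoided. Nor do we know whether certified programs with polynomially long executions decide properties outside CPT.
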